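\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\gate}{\Leftarrow}
\newcommand{\Par}{\mathit{Par}}
\newcommand{\pr}{\mathit{par}}
\newcommand{\Half}{\mathit{Half}}

\begin{document}
\title{Neural Networks through Reaction Networks:\\
A Short Proof of Exponential Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A molecular circuit that computes through its equilibria is useful only if it reaches them quickly. Fan, Zhang, Gao and Dochain built a mass action circuit that evaluates and trains a fully connected neural network (FCNN), and showed that its feedforward and learning modules converge exponentially to the intended values. This article gives a short, self-contained proof of both statements for the same circuit. One integration handles all sums, products and weight updates, one inequality handles annihilation, and one identity handles the Sigmoid on both rails. The learning module is shown to converge at every rate below one. The original analysis tacitly assumes that no net input is zero. We show that this assumption is necessary, and that it disappears when two species are merged.
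\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{ells} sense their surroundings and reach decisions by means of chemical reactions, and synthetic biology seeks to program this ability. Chemical reaction networks (CRNs) with mass action kinetics are a convenient language for the purpose. They can be emulated by DNA strand displacement \cite{dna}, they perform arithmetic \cite{buisman}, and chemical clocks let them execute instructions in order \cite{crnpp}. Neural networks have been written in this language with fixed weights \cite{ajd} and with trainable ones \cite{lakin}.

Fan, Zhang, Gao and Dochain \cite{part1} gave a circuit for the whole training loop of an FCNN. Their main convergence result has two parts. The feedforward module converges exponentially to the network output, for any depth and width \cite[Theorem~3]{part1}. The gradient module is globally exponentially stable and computes the negative gradient, and the update module settles at the new weights \cite[Theorem~7]{part1}. Their proof solves the annihilation and Sigmoid equations in closed form and estimates the resulting formulas. It then treats sums and products in two lemmas, which distinguish three and four regimes of convergence rates, and it invokes a converse Lyapunov theorem for the clock. (Numbering and comparisons refer to the arXiv version of November 2023.)

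Several later results bear on this analysis. The closest is that of Anderson and Joshi \cite{aj}, who show that a composition of their arithmetic modules runs at the speed of its slowest step. Jiang \emph{et al.} \cite{iss} derive the convergence of composed modules from input-to-state stability. Fan \emph{et al.} \cite{rate} read a local rate from the Jacobian. That criterion needs a Hurwitz matrix, so it does not apply directly to the Sigmoid phase, whose equilibria are not isolated. The errors caused by stopping each phase after a finite time are a separate question, treated in \cite{part2}.

In this paper we prove both parts from four elementary observations.
\begin{enumerate}
\item If a rate $\gamma<1$ is fixed in advance, a species with unit decay passes that rate from its inputs to its output. No regimes arise, and sums and products need not be told apart.
\item In an annihilation, the majority species never falls below the conserved difference, so the minority species decays exponentially.
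\item On either rail, the Sigmoid species equals the Sigmoid of the signed net input consumed so far. Its error is therefore at most a quarter of what remains.
\item The clock only changes the time variable.
\end{enumerate}
The first observation is a standard estimate for cascades, in the spirit of \cite{khalil,aj}. The third expresses the idea of Fages \emph{et al.} \cite{fages}, on which the design in \cite{part1} draws, that a decaying catalyst runs a differential equation for a prescribed time. We claim neither these tools nor the circuit as new. The contribution is the shorter argument, which uses no result from the works above. Sections~\ref{sec:pre} and \ref{sec:circuit} describe the model and the circuit, Section~\ref{sec:conv} states the results, and Section~\ref{sec:zero} treats zero net inputs. All proofs are in the Appendix.

\noindent\textbf{Notations:} Species are written in upper case and their concentrations in lower case. A species \emph{holds} a number if its concentration equals that number. Signs are identified with $\pm1$, and $\|\cdot\|$ is the maximum norm. An unlabelled reaction has rate constant $1$, and $k>0$ is arbitrary.

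\section{Preliminaries}\label{sec:pre}
This section fixes the notion of convergence, the quantities to be computed, and a shorthand for reactions.

\subsection{Chemical Reaction Network}
Under mass action kinetics, a reaction proceeds at its rate constant times the product of its reactant concentrations. The result is a polynomial system $\dot x=\Phi(x)$ that preserves nonnegativity. A \emph{catalyst} of a system is a species that none of its reactions changes. In the \emph{dual rail encoding}, a pair $X^\pm$ holds the real number $x^+-x^-$.

\begin{definition}[Exponential Convergence]\label{def:exp}
A solution \emph{converges exponentially} to $\bar x$ at rate $\gamma>0$ if $e^{\gamma t}\|x(t)-\bar x\|$ is bounded on $t\ge0$. An equilibrium $\bar x$ is \emph{globally exponentially stable} (GES) at rate $\gamma$ if for every $\rho>0$ there is a $K$ such that
\[
\|x(t)-\bar x\|\le K\|x(0)-\bar x\|\,e^{-\gamma t}
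\quad\text{whenever }\|x(0)-\bar x\|\le\rho,\ t\ge0.
\]
\end{definition}
As in \cite{part1}, the prefactor may grow with the initial state. Remark~\ref{rem:K} shows that it must.

\subsection{Fully Connected Neural Network}
A neuron with inputs $s_j\ge0$, real weights $w_j$ and bias $b$ forms the \emph{net input} $z=\sum_jw_js_j+b$ and returns $f(z)=1/(1+e^{-z})$. We need only
\begin{equation}\label{eq:f}
f(0)=\tfrac12,\qquad 0<f<1,\qquad f'=f(1-f)\le\tfrac14 .
\end{equation}
In an FCNN the outputs of each layer are the inputs of the next.

The learning circuit of \cite{part1} is specified for the two-two-one network. Sample $l$ of a mini-batch has inputs $\Xi_{1l},\Xi_{2l}\ge0$ and label $d_l\ge0$. Set $\Xi_{3l}=\Upsilon_{3l}=1$, so that biases count as weights, and let
\[
\Upsilon_{il}=f\Big(\sum_{j=1}^3\mathcal W_{1,ij}\Xi_{jl}\Big)\ (i=1,2),\quad
y_l=f\Big(\sum_{i=1}^3\mathcal W_{2,i}\Upsilon_{il}\Big),\quad
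\varepsilon_l=d_l-y_l,\quad \mathcal E=\tfrac12\sum_l\varepsilon_l^2 .
\]
With $\theta_{il}=y_l(1-y_l)\Upsilon_{il}$ and $\psi_{ijl}=(1-\Upsilon_{il})\Xi_{jl}$, the chain rule gives
\begin{equation}\label{eq:grad}
-\frac{\partial\mathcal E}{\partial\mathcal W_{2,i}}=\sum_l\varepsilon_l\theta_{il},\qquad
-\frac{\partial\mathcal E}{\partial\mathcal W_{1,ij}}=\sum_l\varepsilon_l\mathcal W_{2,i}\,\theta_{il}\psi_{ijl}.
\end{equation}
A step of mini-batch gradient descent (MBGD) with learning rate $\eta>0$ replaces $\mathcal W$ by $\mathcal W-\eta\nabla\mathcal E$.

\subsection{Implementing Sums and Products with CRNs}
Let $F$ be a sum of terms, each a species or a product of two species other than $H$. The \emph{gate} $H\gate F$ consists of $A\to A+H$ for each term $A$, of $A+B\to A+B+H$ for each term $AB$, and of $H\to\varnothing$ \cite{buisman}. It leaves its inputs unchanged, and its output obeys
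\[
\dot h=F-h,
\]
with $F$ evaluated at the current concentrations. For example, $H\gate AB+C$ gives $\dot h=ab+c-h$, and $H\gate0$ is pure decay.

\section{CRNs Programming FCNNs: The Circuit}\label{sec:circuit}
We recall the circuit of \cite{part1}, with shorter species names. Its reactions are grouped into phases $\mathcal O_1,\mathcal O_3,\dots,\mathcal O_{31}$. As in \cite{part1}, each phase is analysed with the others switched off, starting at $t=0$ from the limit of the preceding phase.

A clock species of concentration $o(t)\ge0$ catalyses all reactions of a phase, which turns $\dot x=\Phi(x)$ into $\dot x=o(t)\Phi(x)$. The clocked solution is the unclocked one evaluated at time $\tau(t)=\int_0^to$. A bound $Ke^{-\gamma t}$ thus becomes $Ke^{-\gamma\tau(t)}$, which is at most $Ke^{-\gamma o_*t}$ as long as $o\ge o_*>0$. We may therefore take $o=1$.

\subsection{Assignment Module}
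Catalysts $X^i_1,X^i_2,X^i_3$ hold the two inputs and the label of the $i$th data point. The batch size $\nu$ divides the number of data points. For each slot $l\le\nu$, the selector $C^l_l$ starts at $1$, while the other $C^l_i$ and all $\tilde C^l_i$ start at $0$. The reactions are
\[
\mathcal O_1:\ S^l_j\gate\sum_iC^l_iX^i_j,\qquad
\mathcal O_3:\ C^l_i\xrightarrow{k}\tilde C^l_i,\qquad
\mathcal O_5:\ \tilde C^l_i\xrightarrow{k}C^l_{\pi_l(i)},
\]
where $\pi_l$ shifts $l,l+\nu,l+2\nu,\dots$ cyclically and fixes the other indices. From now on we omit $l$ where possible.

\subsection{Feedforward Propagation Module}
Each layer takes four phases, which we label as for the first layer. For each sample, a neuron has its own species $N^\pm$, $P^\pm$ and $H$. The catalysts $S_j$, $W_j^\pm$, $B^\pm$ and $\Half$ hold its inputs, its weights, its bias and $\frac12$. The reactions are
\begin{equation}\label{eq:ff}
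\begin{aligned}
\mathcal O_7:\quad&N^\pm\gate\textstyle\sum_jW_j^\pm S_j+B^\pm;\\
\mathcal O_9:\quad&N^++N^-\xrightarrow{k}\varnothing;\\
\mathcal O_{11}:\quad&N^\pm+\Half\to N^\pm+\Half+P^\pm,\qquad N^\pm+P^\pm\to N^\pm;\\
\mathcal O_{13}:\quad&N^++P^+\rightleftharpoons N^++2P^+,\qquad N^-+2P^-\to N^-+3P^-,\\
&N^-+P^-\to N^-,\qquad N^\pm\to\varnothing,\qquad H\gate P^++P^- .
\end{aligned}
\end{equation}
The species $P^\pm$ start at $0$. The species $H$ of one layer serve as the $S_j$ of the next. In the two-two-one network we call them $H_1,H_2$ in the hidden layer and $Y$ in the output layer.

\subsection{Preceding Calculation and Judgment Modules}
Phase $\mathcal O_{23}$ prepares the factors in \eqref{eq:grad}. For $i=1,2$ it runs
\begin{equation}\label{eq:pre}
\begin{gathered}
Y\xrightarrow{k}Y_e+Y_s+\tilde Y,\qquad H_i\xrightarrow{k}H_{is}+\tilde H_i,\\
Y_e+S_3\xrightarrow{k}\varnothing,\qquad Y_s+I_y\xrightarrow{k}\varnothing,\qquad H_{is}+I_i\xrightarrow{k}\varnothing,\\
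E^+\gate S_3,\quad E^-\gate Y_e,\quad U_y\gate I_y,\quad U_i\gate I_i,\quad E\gate E^++E^- .
\end{gathered}
\end{equation}
The products in the first line start at $0$, and $I_y,I_i$ start at $1$.

The judgment phase $\mathcal O_{25}$ feeds $E$ to a bistable switch, which either ends training or supplies one more catalyst to the later phases. Like the clock, that catalyst only rescales time. The switch changes no other species used below and is not part of either theorem. By an \emph{iteration} we mean one that it lets proceed.

\subsection{Learning Module}
The negative gradient network (ngBCRN) runs in $\mathcal O_{27}$. For each sample, for $i=1,2$ and for all signs $\alpha,\beta$, it has the gates
\begin{equation}\label{eq:ng}
\begin{gathered}
M_y\gate\tilde YU_y,\qquad M_i^\alpha\gate E^\alpha\tilde H_i,\qquad V_{i3}^\beta\gate U_iW_{2,i}^\beta,\\
T_i^\alpha\gate M_i^\alpha M_y,\qquad T_3^\alpha\gate E^\alpha M_y,\qquad V_{ij}^\beta\gate V_{i3}^\beta S_j\quad(j=1,2),\\
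Q_{ij}^{\alpha\beta}\gate T_i^\alpha V_{ij}^\beta\quad(j=1,2,3).
\end{gathered}
\end{equation}
It sums over the samples, for $j=1,2,3$, by
\begin{equation}\label{eq:sum}
\Par_{2,j}^\pm\gate\sum_lT_{jl}^\pm,\qquad
\Par_{1,ij}^\pm\gate\sum_l\sum_{\alpha\beta=\pm1}Q_{ijl}^{\alpha\beta}.
\end{equation}
We have indexed the intermediate species so that each product has its own. Also, the gate for $M_i^\alpha$ is printed in \cite{part1} with $H_i$, which \eqref{eq:pre} has consumed. We read it as the stored copy $\tilde H_i$.

Every weight, biases included, is saved during $\mathcal O_7$ by $G^\pm\gate W^\pm$. With a catalyst $L$ holding $\eta$, the update network (uBCRN) of phase $\mathcal O_{29}$ is, for each weight,
\begin{equation}\label{eq:up}
\Par^\pm+L\to\Par^\pm+L+\Delta W^\pm,\quad
\Delta W^\pm\to W^\pm,\quad G^\pm\to G^\pm+W^\pm,\quad W^\pm\to\varnothing .
\end{equation}

\subsection{Clear-out Module}
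Phase $\mathcal O_{31}$ applies $X\gate0$ to all $P^\pm$ and to $Y_e,Y_s,\tilde Y,\tilde H_i$. It also runs $I_y\gate I$ and $I_i\gate I$, where the catalyst $I$ holds $1$.

\section{Convergence Analysis of the Reaction Modules}\label{sec:conv}
A single lemma covers every gate in the circuit.

\begin{lemma}\label{lem}
Let $0<\gamma<1$, let $F_1,\dots,F_r$ be polynomials, and consider
\begin{equation}\label{eq:cascade}
\dot x_i=F_i(s(t),x_1,\dots,x_{i-1})-x_i,\qquad i=1,\dots,r,
\end{equation}
with a continuous input vector $s(t)$. Given $\bar s$, define $\bar x_i=F_i(\bar s,\bar x_1,\dots,\bar x_{i-1})$ recursively. For every $\rho>0$ there is a $K$ with the following property. If $\delta\le\rho$, $\|x(0)-\bar x\|\le\delta$ and $\|s(t)-\bar s\|\le\delta e^{-\gamma t}$ for all $t\ge0$, then
\[
\|x(t)-\bar x\|\le K\delta e^{-\gamma t}\qquad(t\ge0).
\]
In particular, for the constant input $\bar s$, the point $\bar x$ is the only equilibrium and is GES at rate $\gamma$.
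\end{lemma}

\subsection{Feedforward Propagation Module}
The first part of the main result is \cite[Theorem~3]{part1}.

\begin{theorem}\label{thm:ff}
Consider an FCNN of any depth and width, and samples for which no net input is zero. Let the $P^\pm$ start at $0$, and let $N^\pm$ and $H$ start at any nonnegative values. Then every phase of the feedforward module converges exponentially, and the species $H$ of each neuron tends to the output $f(z)$ of that neuron. The four phases of the neuron converge at the rates $1$, $k|z|$, $|z|$ and any $\gamma\in(0,1)$, respectively.
\end{theorem}

The hypothesis $z\ne0$ is implicit in \cite{part1}, whose design and proofs treat the cases $z>0$ and $z<0$. Section~\ref{sec:zero} shows that the statement is false without it.

\subsection{Preceding Calculation System}
The next proposition is needed only to join the two modules into a loop.

\begin{proposition}\label{prop:pre}
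Let $Y,H_i,S_3$ start at $y,\Upsilon_i,d$, and put $\varepsilon^\pm=\max\{\pm\varepsilon,0\}$. Then \eqref{eq:pre} converges, and in the limit $H_{is}$ holds $0$ and
\begin{equation}\label{eq:values}
\tilde Y,\ U_y,\ \tilde H_i,\ U_i,\ E^\pm\quad\text{hold}\quad
y,\ 1-y,\ \Upsilon_i,\ 1-\Upsilon_i,\ \varepsilon^\pm .
\end{equation}
The convergence is exponential if $\varepsilon\ne0$.
\end{proposition}

For this phase, \cite{part1} obtains an exponential bound only outside a neighbourhood of the equilibrium, by means of polyhedral Lyapunov functions. The bound here holds for all time.

\subsection{Backpropagation Module}
The second part of the main result is \cite[Theorem~7]{part1}.

\begin{theorem}\label{thm:bp}
The learning module has the following properties.
\begin{enumerate}
\item[(a)] For any nonnegative catalyst concentrations, ngBCRN and uBCRN each have a unique equilibrium, which is GES at every rate $\gamma\in(0,1)$.
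\item[(b)] Suppose that \eqref{eq:values} is satisfied, that $S_1,S_2$ hold the inputs, and that the pairs $W^\pm$ and $G^\pm$ hold $\mathcal W$. Then the pairs $\Par^\pm$ hold $-\nabla\mathcal E$ at the equilibrium of ngBCRN, and the pairs $W^\pm$ hold $\mathcal W-\eta\nabla\mathcal E$ at the ensuing equilibrium of uBCRN.
\item[(c)] In the full circuit, as long as no net input is zero, the pairs $W^\pm$ hold the $m$th MBGD iterate after the $m$th iteration.
\end{enumerate}
\end{theorem}

The proof of (a) uses only that the gates contain no cycle. It therefore applies, with the same rates, to the product trees of deeper networks.

\begin{remark}\label{rem:K}
The constant $K$ in Definition~\ref{def:exp} cannot be independent of $\rho$. Set all catalysts of ngBCRN to $0$, so that its equilibrium is $0$. Start $M_1^+$ and $M_y$ at $\rho$ and the other species at $0$. Then $T_1^+$ holds $\rho^2(e^{-t}-e^{-2t})$ at time $t$, which is quadratic in $\rho$.
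\end{remark}

\section{Application to Zero Net Inputs}\label{sec:zero}
Suppose that $z=0$. This happens, for instance, when a hidden neuron with zero bias receives the sample $(0,0)$ of the OR or XOR problem. Both rails enter $\mathcal O_9$ at the same value $a$, so $n^\pm(t)=a/(1+kat)$. For $a>0$ this decay is not exponential. Moreover, both limits are $0$, so $\mathcal O_{11}$ produces no $P^\pm$, and $h$ tends to $0$ instead of $f(0)=\frac12$.

The proof of Theorem~\ref{thm:ff} suggests a remedy, because its last step involves only $n^+-n^-$ and $p^++p^-$.

\begin{proposition}\label{prop:zero}
In \eqref{eq:ff}, delete $\mathcal O_9$ and $\mathcal O_{11}$, replace $P^+$ and $P^-$ by one species $P$ with the readout $H\gate P$, and add $P\gate\Half$ to $\mathcal O_7$. Then, for any depth and width, all real net inputs and all nonnegative initial values of $N^\pm,P,H$, both phases converge at every rate $\gamma\in(0,1)$, and each $H$ tends to $f(z)$.
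\end{proposition}

\section{Conclusion}
The convergence theorems of \cite{part1} follow from one cascade estimate, one differential inequality and the identity $f'=f(1-f)$. The argument gives explicit rates, isolates the exceptional case $z=0$, and shows how to remove it. Like the original theorems, it concerns separated phases that run to their limits. For phases of finite length we refer to \cite{part2}.

\section*{Appendix}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem}}]
Each equation is linear in its own unknown, so the solution exists for all $t\ge0$. Suppose that the arguments of $F_i$ stay within $K_i\delta e^{-\gamma t}$ of their barred values, where $K_i\ge1$. This is true for $i=1$ with $K_1=1$. The arguments then lie in a fixed ball of radius $K_i\rho$, on which $F_i$ has a Lipschitz constant $\Lambda_i$. Hence
\[
\Big|\frac{d}{dt}\big(e^t(x_i-\bar x_i)\big)\Big|
=e^t\,|F_i-\bar x_i|\le\Lambda_iK_i\delta\,e^{(1-\gamma)t}.
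\]
Integration gives $|x_i-\bar x_i|\le K_{i+1}\delta e^{-\gamma t}$ with $K_{i+1}=K_i\big(1+\Lambda_i/(1-\gamma)\big)$, which completes the induction.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:ff}}]
Fix a neuron whose input species hold the correct values, and let $\sigma$ be the sign of its net input $z$.

In $\mathcal O_7$ we have $\dot n^\pm=\sum_jw_j^\pm s_j+b^\pm-n^\pm$. So $n^+$ and $n^-$ converge at rate $1$ to constants whose difference is $z$.

In $\mathcal O_9$ we have $\dot n^\pm=-kn^+n^-$, so $n^\sigma=|z|+n^{-\sigma}\ge|z|$ at all times. Hence $\dot n^{-\sigma}\le-k|z|\,n^{-\sigma}$, and $(n^\sigma,n^{-\sigma})\to(|z|,0)$ at rate $k|z|$.

In $\mathcal O_{11}$ the $n^\pm$ are constant and $\dot p^\pm=n^\pm(\frac12-p^\pm)$. So $p^\sigma\to\frac12$ at rate $|z|$, and $p^{-\sigma}$ stays at $0$.

In $\mathcal O_{13}$ we have $\dot n^\pm=-n^\pm$ and $\dot p^\pm=\pm n^\pm p^\pm(1-p^\pm)$. Both species of the rail $-\sigma$ stay at $0$, so $n=n^+-n^-$ and $p=p^++p^-$ satisfy
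\begin{equation}\label{eq:sig}
\dot n=-n,\qquad\dot p=np(1-p),\qquad\dot h=p-h,\qquad n(0)=z,\quad p(0)=\tfrac12 .
\end{equation}
By \eqref{eq:f}, the function $f(z-n)$ solves the same initial value problem as $p$. Therefore
\[
p=f(z-n),\qquad |p-f(z)|\le\tfrac14|n|=\tfrac14|z|e^{-t}.
\]
Lemma~\ref{lem} with input $p$ now gives $h\to f(z)$ at every rate $\gamma\in(0,1)$.

Within a layer, different neurons and samples share only catalysts, so they evolve independently. Their limits $f(z)>0$ are the correct inputs of the next layer. Induction on the layers finishes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:pre}}]
At time $t$, the species $\tilde Y$ and $\tilde H_i$ hold $(1-e^{-kt})y$ and $(1-e^{-kt})\Upsilon_i$. Each annihilation in \eqref{eq:pre} involves a copy $u$ of a source $x$ and a partner $v$, with
\[
\dot x=-kx,\qquad\dot u=kx-kuv,\qquad\dot v=-kuv,\qquad u(0)=0 .
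\]
Thus $c=v-(x+u)$ is constant. It equals $\varepsilon$, $1-y>0$ and $1-\Upsilon_i>0$ for the three kinds of annihilation. Let $\mu$ be the smaller of $v$ and $x+u$, so that the other is $\mu+|c|$. Then
\[
\dot\mu=-kuv=-k\mu(\mu+|c|)+kxv,\qquad 0\le xv\le x(0)v(0)e^{-kt}.
\]
So $\mu\ge0$ is nonincreasing. Its limit is $0$, since otherwise $\dot\mu$ would have a negative limit. Consequently $v\to\max\{c,0\}$ and $u\to\max\{-c,0\}$. A gate output $h(t)=e^{-t}h(0)+\int_0^te^{\tau-t}F(\tau)\,d\tau$ has the same limit as $F$, and \eqref{eq:values} follows.

If $c\ne0$ and $0<\gamma<\min\{1,k,k|c|\}$, then $\frac{d}{dt}(e^{\gamma t}\mu)\le kx(0)v(0)e^{-(k-\gamma)t}$, which is integrable. Hence $\mu$, $u$ and $v$ converge at rate $\gamma$. When $\varepsilon\ne0$, one $\gamma$ serves all the annihilations, and Lemma~\ref{lem} passes it to the gates.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:bp}}]
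(a) In the order written, each gate of \eqref{eq:ng} and \eqref{eq:sum} reads only catalysts and earlier outputs. The equations of \eqref{eq:up} are
\[
\tfrac{d}{dt}\Delta w^\pm=\eta\,\pr^\pm-\Delta w^\pm,\qquad
\dot w^\pm=g^\pm+\Delta w^\pm-w^\pm ,
\]
where $\eta$ stands for the concentration of $L$. Both systems have the form \eqref{eq:cascade} with constant input, so Lemma~\ref{lem} applies.

(b) At equilibrium each gate output equals its right-hand side. So $T_{il}^\alpha$ holds $\varepsilon_l^\alpha\theta_{il}$, $V_{ijl}^\beta$ holds $w_{2,i}^\beta\psi_{ijl}$, and $Q_{ijl}^{\alpha\beta}$ holds their product. Since
\[
\varepsilon_l^+-\varepsilon_l^-=\varepsilon_l,\qquad
\sum_{\alpha,\beta}\alpha\beta\,\varepsilon_l^\alpha w_{2,i}^\beta=\varepsilon_l\mathcal W_{2,i},
\]
the differences $\pr^+-\pr^-$ given by \eqref{eq:sum} are the right-hand sides of \eqref{eq:grad}. The equilibrium of uBCRN has $w^\pm=g^\pm+\eta\,\pr^\pm$, and so $w^+-w^-=\mathcal W-\eta\nabla\mathcal E$.

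(c) Suppose that an iteration begins with the correct weights, with the selectors marking the current batch, and with the other initial values prescribed in Section~\ref{sec:circuit}. The gates of $\mathcal O_1$ and $\mathcal O_7$ load the batch and save the weights. The first-order conversions in $\mathcal O_3$ and $\mathcal O_5$ move the selectors to the next batch at rate $k$. Theorem~\ref{thm:ff} and Proposition~\ref{prop:pre} supply the hypotheses of (b), which yields the next MBGD iterate. Finally, $H_{is}$ is already $0$, and the gates of $\mathcal O_{31}$ restore the remaining prescribed values. The claim follows by induction on $m$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:zero}}]
The gates of $\mathcal O_7$ give $n^+-n^-\to z$ and $p\to\frac12$ at rate $1$. In $\mathcal O_{13}$ we now have $\dot n^\pm=-n^\pm$ and $\dot p=(n^+-n^-)p(1-p)$. This gives \eqref{eq:sig}, and from that point on the proof of Theorem~\ref{thm:ff} does not use $z\ne0$.
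\end{proof}

\end{document}
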